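# Learning Bayesian Networks: Score Equivalence Without Joint Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The BDe metric is derived from the requirement that isomorphic network structures receive equal scores on every database. We show that it is enough to require equal scores on *singleton databases*, in which each case records a single variable. Consider any two isomorphic structures with independent, positive parameters whose priors put mass near every deterministic distribution. If the structures agree on singleton databases, then they agree on all databases, and every variable whose parents differ has Dirichlet priors. We assume neither densities nor parameter modularity. For the derivation of the BDe metric, the support condition can be reduced to nondegeneracy by letting two cases in each database record a pair of variables.

## 1 Introduction

A Bayesian score for network structures needs a parameter prior for every structure. Heckerman, Geiger, and Chickering (1994), herein HGC, showed that a few assumptions tie all these priors to one Dirichlet distribution on the joint space. The result is the BDe metric. Its central requirement is that structures encoding the same independence assertions receive the same score.

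Later researchers weakened the assumptions on the form of the priors, as we review in Section 3. All of their characterizations retain equivalence for arbitrary *complete* databases. That is, they begin with two structures that induce the same prior on the joint distribution of the domain.

In this paper, we obtain that starting point as a conclusion. We assume equal scores only for databases in which no two variables are ever observed together. Such databases reveal only the joint law of the one-variable marginals. With $n$ binary variables, these are $n$ of the $2^n-1$ free joint parameters. Nonetheless, Theorem 1 shows that this assumption yields full equivalence for an arbitrary pair of isomorphic structures. The structures need not be complete or decomposable, and nothing is assumed about any third structure. Theorem 2 gives the corresponding strengthening of HGC's derivation of the BDe metric.

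The main obstacle is that a variable depends on the joint table of its parents, which singleton databases do not reveal. We first treat a single arc, where there is no such hidden table (Section 5). We then control the hidden table (Section 6) and pass to general structures (Section 7).

## 2 Networks and Notation

The domain $U$ consists of $n\ge2$ variables, each with finitely many states and at least two. A structure $B_S$ is a directed acyclic graph on $U$. For each variable $x_i$ and instance $j$ of its parents $\Pi_i$, the *parameter set* $\Theta_{ij}$ is the conditional distribution of $x_i$. The product of the conditional distributions is the joint table $\theta$. We write $\theta_K$ for its marginal on $K\subseteq U$, and call $(\theta_v)_{v\in U}$ the *margins*.

Two structures are *isomorphic* if they encode the same independence assertions. This happens exactly when they have the same adjacencies and the same v-structures (Verma and Pearl, 1990). An arc $x\to y$ is *covered* if the parents of $y$ are $x$ and the parents of $x$. Reversing a covered arc gives an isomorphic structure (Chickering, 1995).

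We write $\mu_V$ for the law of $V$, $e_i$ for a vertex of a simplex, and $\mathbf 1$ for a vector of ones. A subscript $+$ denotes summation over that index.

## 3 Characterizations of the Dirichlet Prior: Previous Work

**Assumption 1 (Multinomial Sample)** *Given $\theta$, cases are independent draws from $\theta$. Which variables each case records is fixed in advance.*

**Assumption 2 (Parameter Independence)** *The parameter sets of a structure are mutually independent, and their coordinates are almost surely positive.*

**Assumption 3 (Parameter Modularity)** *A variable with the same parents in two structures has the same parameter priors in both.*

We use Assumption 3 only in Section 8.

HGC assumed in addition that each parameter set is Dirichlet, and deduced from equivalence that the joint table of a complete structure is Dirichlet. Geiger and Heckerman (1997) reached this conclusion assuming only positive densities; see also Járai (1998). Bobecka and Wesołowski (2009) removed the densities by a method of moments. Massam and Wesołowski (2016) gave density-free characterizations, for nondegenerate parameters, for families of moral structures with a common decomposable skeleton. These are the results closest to ours. Each compares several factorizations of a *single* random joint table.

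We use three standard facts. Here, $\mathrm{Dir}(\alpha)$ has density proportional to $\prod_k v_k^{\alpha_k-1}$.

**(D1)** A table has law $\mathrm{Dir}(\alpha_{ij})$ if and only if its vector of row sums and its normalized rows are independent, with laws $\mathrm{Dir}((\alpha_{i+})_i)$ and $\mathrm{Dir}(\alpha_{i\cdot})$.

**(D2)** A random probability vector $V$ has law $\mathrm{Dir}(\alpha)$ if and only if $E\langle u,V\rangle^{-\alpha_+}=\prod_k u_k^{-\alpha_k}$ on a nonempty open set of positive $u$. The identity is classical (see Pitman, 2018). For the converse, continue analytically and differentiate at $u=\mathbf 1$ to obtain all moments.

**(D3)** If $V\sim\mathrm{Dir}(\alpha)$, $h_l=0$, and $h_k>0$ for $k\ne l$, then $u^{\alpha_+-\alpha_l}Ee^{-u\langle h,V\rangle}$ has a finite positive limit as $u\to\infty$. To see this, rescale the coordinates $k\ne l$ by $1/u$ in the Dirichlet integral.

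## 4 Score Equivalence on Singleton Databases

Two structures *agree* on a database $D$ if they give it the same marginal likelihood. For positive structure priors, HGC's score equivalence implies agreement, because the empty database forces the structure priors to be equal.

A *singleton database* is one in which each case records one variable. Its marginal likelihood is a mixed moment of the margins, and every mixed moment arises in this way. The margins are bounded. Hence, two structures agree on singleton databases if and only if they give the margins the same joint law.

For example, let $x$ and $y$ be binary, and let all parameter sets be uniform. Two cases that record only that $x$ is true have probability $1/3$ under $x\to y$, and $11/36$ under $y\to x$.

Call a random probability vector *regular* if its coordinates are almost surely positive and its support contains every vertex of the simplex. Every prior with a positive density is regular, and so are many discrete and singular priors.

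**Theorem 1** *Let $B_{S1}$ and $B_{S2}$ be isomorphic structures that satisfy Assumptions 1 and 2 and have regular parameter sets. If they agree on all singleton databases, then they induce the same law for $\theta$, and so agree on all databases. Moreover, a variable with the same parents in the two structures has the same priors in both, and every parameter set of every other variable is Dirichlet.*

The proof repeatedly uses the following operation. To *focus* on an instance $a$ of a set $K$, reweight the prior by

$$\exp\Big(-\lambda\sum_{v\in K}\big(1-\theta_v(a_v)\big)\Big), \tag{1}$$

normalize, and let $\lambda\to\infty$. Focusing has three properties.

- The weight is a function of the margins. Thus, equality of the laws of the margins is preserved, also in weak limits.
- Parameter sets of variables that are neither in $K$ nor ancestors of $K$ keep their laws and their independence from all other parameter sets.
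- If the parameter sets of the variables in $K$ are regular, then $0$ is in the support of the sum in (1). The sum then tends to $0$ in probability, and so $\theta_K(a)\to1$.

## 5 A Single Arc

We begin with the base case of our induction. Let $x$ have $r$ states and $y$ have $q$ states, and denote their margins by $X$ and $Y$.

**Lemma 1** *Suppose that one law for a pair $(X,Y)$ of probability vectors has both of the following representations:*

- *(P) $Y=\sum_iX_iA_i$, where $X,A_1,\dots,A_r$ are independent and each $A_i$ is regular;*
- *(Q) $X=\sum_jY_jC_j$, where $Y,C_1,\dots,C_q$ are independent and each $C_j$ is regular.*

*Then there are $\alpha_{ij}>0$ such that the tables $(X_iA_{ij})$ and $(Y_jC_{ji})$ both have law $\mathrm{Dir}(\alpha)$.*

**Proof.** The representations show that $X$ and $Y$ are regular. When a state of $x$ or of $y$ is distinguished, a prime deletes that coordinate. We write $L_V(s)=Ee^{-\langle s,V'\rangle}$. The vectors $s$ and $t$ have positive coordinates.

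*Step 1: the density of $A_i$ with respect to $Y$.* Distinguish a state $i$, fix $s$, and reweight by $e^{-\lambda\langle s,X'\rangle}$. As $\lambda\to\infty$, we have $X\to e_i$. By (P), the law of $Y$ tends to $\mu_{A_i}$. By (Q), that law is $g_\lambda\mu_Y$, where

$$g_\lambda(y)=\frac{\prod_jL_{C_j}(\lambda y_js)}{L_X(\lambda s)}.$$

The function $\log g_\lambda$ is convex. Each neighborhood $O$ of a vertex contains a point where $g_\lambda\le1/\mu_Y(O)$. By convexity, the $g_\lambda$ are therefore uniformly bounded on each compact subset of the open simplex. No sequence of them with $\lambda\to\infty$ tends to zero locally uniformly, because $A_i$ has positive coordinates. By compactness for convex functions, every such sequence has a subsequence converging locally uniformly to a positive continuous $g$, and $\mu_{A_i}=g\mu_Y$.

It follows that $Y$ and all the $A_i$ have the same support. Fix a positive $\xi$ in the support of $X$. By (P), the support of $Y$ is closed under $(y,\tilde y)\mapsto\xi_1y+(1-\xi_1)\tilde y$. Being a closed set, it is convex, and so it is the whole simplex. Hence $g$ is unique and independent of $s$, and $g_\lambda\to g$.

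*Step 2: the density is a monomial.* Put $\ell_j(u)=\log L_{C_j}(us)$. This function is convex and decreasing. Its derivative $\dot\ell_j$ tends to $0$, because $e_i$ is in the support of $C_j$.

Take the second difference of $\log g_\lambda$ at the barycenter, with step $(e_j-e_k)/(2q)$ for some $k\ne j$. It converges, and it is a sum of two nonnegative second differences, one of $\ell_j$ and one of $\ell_k$. The first is at least

$$\frac{\lambda}{4q}\Big[\dot\ell_j\Big(\frac{5\lambda}{4q}\Big)-\dot\ell_j\Big(\frac{3\lambda}{4q}\Big)\Big].$$

Thus $\dot\ell_j(5u/3)-\dot\ell_j(u)=O(1/u)$. Summing a geometric series gives $\dot\ell_j(u)=O(1/u)$.

Consequently, every sequence $\lambda\to\infty$ has a subsequence along which the functions $\ell_j(\lambda v)-\ell_j(\lambda)$ converge to limits $\phi_j(v)$ that are Lipschitz in $\log v$. Fix $u>0$. Because $g_{\lambda uv_+}/g_{\lambda v_+}\to1$, the sum $\sum_j[\phi_j(uv_j)-\phi_j(v_j)]$ depends only on $v_+$. This is Pexider's equation, so each summand is affine. Each is also bounded, hence constant. Therefore $\phi_j(v)=-c_{ij}\log v$ with $c_{ij}\ge0$. (The equation solved here is a form of the Olkin–Baker equation; see Baker, 1976.)

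We obtain $g(y)\propto\prod_jy_j^{-c_{ij}}$, so the exponents depend neither on the subsequence nor on $s$. Using $g_{\lambda u}/g_\lambda\to1$ once more, we have

$$\frac{L_{C_j}(\lambda us)}{L_{C_j}(\lambda s)}\to u^{-c_{ij}},\qquad \frac{L_X(\lambda us)}{L_X(\lambda s)}\to u^{-c_{i+}}. \tag{2}$$

Symmetrically, when state $j$ of $y$ is distinguished, $A_i$ and $Y$ satisfy (2) with exponents $d_{ij}\ge0$ and $d_{+j}$. In summary,

$$\mu_{A_i}(dy)\propto\prod_jy_j^{-c_{ij}}\,\mu_Y(dy),\qquad \mu_{C_j}(dx)\propto\prod_ix_i^{-d_{ij}}\,\mu_X(dx). \tag{3}$$

*Step 3: an identity at each pair of vertices.* Let $V$ be any of $X,Y,A_i,C_j$, with any distinguished state, and let $\gamma$ be its exponent in (2). The measures $\mu_{\lambda V'}/L_V(\lambda\mathbf 1)$ have Laplace transforms that are bounded in $\lambda$ at each positive argument. Hence, along one sequence $\lambda\to\infty$ common to all these choices, the measures converge vaguely and their transforms converge. By (2), each limit measure is homogeneous of degree $\gamma$. In polar coordinates, its transform is $E\langle s,W\rangle^{-\gamma}$ for some random probability vector $W$. When $\gamma=0$, the transform is $1$.

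Now distinguish one state of each variable, and label both $1$. Denote the limit transforms for $X,C_1,Y,A_1$ by $M,M_1,N,N_1$, respectively. Note that $M$ does not depend on the chosen state of $y$, nor $N$ on the chosen state of $x$. Write $A't=(\langle t,A_i'\rangle)_{i\ne1}$ and $C's=(\langle s,C_j'\rangle)_{j\ne1}$. By (P),

$$Ee^{-\lambda\langle s,X'\rangle-\lambda\langle t,Y'\rangle}=E\big[L_{A_1}(\lambda X_1t)\,e^{-\lambda\langle s+A't,X'\rangle}\big].$$

Divide by $L_{A_1}(\lambda\mathbf 1)L_X(\lambda\mathbf 1)$, which decays at most polynomially by (2). For $0<\eta<1$, the event $X_1<1-\eta$ makes an exponentially small contribution. Off this event, $L_{A_1}(\lambda X_1t)$ lies between $L_{A_1}(\lambda t)$ and $L_{A_1}(\lambda(1-\eta)t)$. Bounded convergence, followed by $\eta\to0$, gives the limit $N_1(t)\,EM(s+A't)$. The same calculation under (Q) yields

$$N_1(t)\,EM(s+A't)=\kappa\,M_1(s)\,EN(t+C's), \tag{4}$$

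where $\kappa\in(0,\infty)$ is the limit of the ratio of the two normalizers.

*Step 4: analytic continuation.* We use the classical Wiener–Hopf device of gluing two functions and applying Liouville's theorem. Write $M(s)=E\langle s,W\rangle^{-c_{1+}}$, with $W$ independent of the $A_i$, and put

$$V=\sum_{i\ne1}W_iA_i,\qquad F(u)=E\langle u,V\rangle^{-c_{1+}}.$$

Let $C_{\cdot1}=(C_{j1})_{j\ne1}$. Setting $s=z\mathbf 1$ and $t=u'-z\mathbf 1$ in (4) gives

$$z^{c_{11}}F(z,u')=\kappa\,\frac{EN(u'-zC_{\cdot1})}{N_1(u'-z\mathbf 1)},\qquad 0<z<\min u'. \tag{5}$$

Apply a derivative $\partial_{u'}^\beta$ at $u'=\mathbf 1$. The left side becomes a constant times

$$z^{c_{11}}E\big[(V')^\beta(1-V_1+zV_1)^{-c_{1+}-|\beta|}\big].$$

This function is holomorphic off $(-\infty,0]$. It is $O(|z|^{c_{11}})$ for $\operatorname{Re}z\ge0$ and $|z|\ge1$, because $|1-V_1+zV_1|^2\ge1/2$ there.

For the right side, use the polar form of $N$ and the homogeneity of $1/N_1$. We obtain a finite sum of terms

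$$(1-z)^{d_{11}-k}\,E\big[Z(1-zR)^{-d_{+1}-l}\big],$$

where $k,l\ge0$ are integers, $Z$ is bounded, and $0\le R\le1$. This function is holomorphic off $[1,\infty)$. It is $O(|z|^{d_{11}})$ for $\operatorname{Re}z\le0$ and $|z|\ge1$.

The two functions coincide on $(0,1)$, so together they define an entire function. By Liouville's theorem, it is a polynomial of degree at most $\max(c_{11},d_{11})$. This bound does not depend on $\beta$. Because $F$ is analytic, some fixed derivative in $u_1$ annihilates $F(u)\prod_ju_j^{c_{1j}}$.

The function $F$ does not depend on the chosen state of $y$, so the same holds for every $u_j$. Hence $F(u)\prod_ju_j^{c_{1j}}$ is a polynomial. It is homogeneous of degree $0$ and equals $1$ at $u=\mathbf 1$. Thus $F(u)=\prod_ju_j^{-c_{1j}}$.

*Step 5: the exponents.* Equation 5 now reads

$$N_1(t)\prod_{j\ne1}(t_j+z)^{-c_{1j}}=\kappa\,EN\big(t+z(\mathbf 1-C_{\cdot1})\big),\qquad z\ge0. \tag{6}$$

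Taking $z=0$ and $t=\mathbf 1$ gives $\kappa=1$. Put $\delta_j=1-EC_{j1}>0$ and $n_j=c_{1j}/\delta_j$. The logarithmic derivative of (6) at $z=0$ shows that $J(t)=N(t)\prod_{j\ne1}t_j^{n_j}$ is constant in the direction $\delta$. Now $J$ is positive and homogeneous, and $J(2\delta)=J(\delta)$, so its degree is $0$. Then $J(t)=J(\delta+t/u)\to J(\delta)$ as $u\to\infty$. We conclude that $N(t)=\prod_{j\ne1}t_j^{-n_j}$.

Because $N$ does not depend on the chosen state of $x$, we have $c_{ij}=n_j(1-EC_{ji})$ for all $i$ and $j$. Define $\alpha_{ij}=n_jEC_{ji}$. Then $n_j=\alpha_{+j}$, and (6) at $z=0$ gives $N_1(t)=\prod_{j\ne1}t_j^{-\alpha_{1j}}$. Reading off degrees for every choice of states, we get

$$c_{ij}=\alpha_{+j}-\alpha_{ij},\qquad d_{ij}=\alpha_{i+}-\alpha_{ij}.$$

The symmetric argument produces a table $\tilde\alpha$ with $\tilde\alpha_{ij}=\tilde\alpha_{i+}EA_{ij}$ and $d_{ij}=\tilde\alpha_{i+}-\tilde\alpha_{ij}$. Summing over $j$ gives $\tilde\alpha_{i+}=\alpha_{i+}$, and so $\tilde\alpha=\alpha$. In particular, $M(s)=\prod_{i\ne1}s_i^{-\alpha_{i+}}$ and $M_1(s)=\prod_{i\ne1}s_i^{-\alpha_{i1}}$.

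Because $\alpha_{ij}=\alpha_{+j}EC_{ji}=\alpha_{i+}EA_{ij}$, the $\alpha_{ij}$ are all positive or all zero. If they were zero, (3) would give each $A_i$ the law of $Y$. Then (P) would give $\operatorname{Var}Y_1=E[\sum_iX_i^2]\operatorname{Var}Y_1$, which is impossible for regular $X$ and $Y$.

*Step 6: the laws.* The mirror image of (6) is

$$\prod_{i\ne1}s_i^{-\alpha_{i1}}(s_i+z)^{-d_{i1}}=\prod_{i\ne1}E\big(s_i+z(1-A_{i1})\big)^{-\alpha_{i+}}.$$

To isolate factor $i$, multiply by $s_k^{\alpha_{k+}}$ and let $s_k\to\infty$ for every other $k$. By (D2), and by varying the distinguished states, each $A_{ij}$ has law $\mathrm{Beta}(\alpha_{ij},\alpha_{i+}-\alpha_{ij})$.

Next, (4) and the independence of the $C_j$ show that, for fixed $s$,

$$\prod_{i\ne1}E(s_i+\langle t,A_i'\rangle)^{-\alpha_{i+}}$$

is a product of functions of the separate $t_j$. Isolating factor $i$ as before preserves this property. Therefore

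$$E(1+\langle t,A_i'\rangle)^{-\alpha_{i+}}=\prod_{j\ne1}E(1+t_jA_{ij})^{-\alpha_{i+}}=\prod_{j\ne1}(1+t_j)^{-\alpha_{ij}}.$$

By homogeneity and (D2), $A_i\sim\mathrm{Dir}(\alpha_{i\cdot})$. This holds for every $i$, because the distinguished state was arbitrary. Symmetrically, $C_j\sim\mathrm{Dir}(\alpha_{\cdot j})$. Equation 3 gives $X\sim\mathrm{Dir}((\alpha_{i+})_i)$ and $Y\sim\mathrm{Dir}((\alpha_{+j})_j)$, and (D1) completes the proof. $\square$

## 6 A Hidden Table of Parents

We now compare a network in which a variable $w$ comes first with one in which it comes last. In the second network, the table of the parents of $w$ will come from focusing an arbitrary larger network. We must therefore allow that table to have any law.

**Lemma 2** *Let $m\ge1$, and let $P$ and $Q$ be laws for a joint table on $w,z_1,\dots,z_m$, of the following forms.*

- *Under $P$, the table is built from independent parameter sets for the complete structure with ordering $w,z_1,\dots,z_m$. The parameter sets of $z_1,\dots,z_m$ are regular.*
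- *Under $Q$, the table is $(H_jC_{ji})$, where $i$ indexes the states of $w$ and $j$ the instances of $z_1,\dots,z_m$. Here, $H$ is an arbitrary random probability table, possibly with zeros, the $C_j$ are regular, and $H$ and the $C_j$ are mutually independent.*

*If the margins have the same joint law under $P$ and $Q$, then $P=\mathrm{Dir}(\alpha)$ for some $\alpha$, and $C_j\sim\mathrm{Dir}(\alpha_{\cdot j})$ for every $j$.*

**Proof.** We use induction on $m$. The case $m=1$ is Lemma 1.

For $m\ge2$, write $j=(b,l)$, where $b$ is a state of $z_1$ and $l$ is an instance of $z_2,\dots,z_m$. Let $X$ and $Y$ be the margins of $w$ and $z_1$, and let $w$ have $r$ states. Under $P$, the table is $X_iA_{ib}T_{ib}(l)$, where $X$, the rows $A_i$, and the conditional tables $T_{ib}$ are independent.

*Step 1: focusing on $z_1=b$.* Under $P$, the $T_{ib}$ are unaffected, and the marginal table on $w,z_2,\dots,z_m$ differs from $(X_iT_{ib}(l))$ by a quantity that tends to zero. Under $Q$, the $C_j$ are unaffected, and $H$ concentrates on the cells $(b,l)$. Take a subsequence along which the laws of $X$ and $H$ converge. The limits satisfy the hypotheses with $m-1$ in place of $m$. Doing so for each $b$, we obtain $\alpha_{ibl}>0$ such that

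$$T_{ib}\sim\mathrm{Dir}(\alpha_{ib\cdot}),\qquad C_{bl}\sim\mathrm{Dir}(\alpha_{\cdot bl}). \tag{7}$$

By (D1), it remains to show that $(X_iA_{ib})$ has law $\mathrm{Dir}(\alpha_{ib+})$ under $P$.

*Step 2: focusing on $(z_2,\dots,z_m)=l$.* Fix $l$, and let $P_\lambda$ be the reweighted law. Under $P_\lambda$, the density of $(X,A)$ relative to $P$ is proportional to $\prod_{i,b}L_{ib}(\lambda X_iA_{ib})$. Here, $L_{ib}(u)=Ee^{-u\langle h,T_{ib}\rangle}$, and $h$ counts the variables in which an instance differs from $l$. By (7) and (D3),

$$u^{c_{ib}}L_{ib}(u)\ \text{has a finite positive limit},\qquad\text{where } c_{ib}=\alpha_{ib+}-\alpha_{ibl}. \tag{8}$$

We shall prove that

$$E_P\prod_{i,b}(X_iA_{ib})^{-c_{ib}}<\infty. \tag{9}$$

Without (9), focusing could drive the rows $A_i$ to the boundary of the simplex, where Lemma 1 does not apply.

We write $\lesssim$ for inequality up to a positive constant independent of $\lambda$, and $\asymp$ for inequality in both directions. Let $p(S)=P_\lambda(Y\in S)$. Define probability measures

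$$\nu_i(da)=\varepsilon_i\prod_b\Big(\frac{1+\lambda}{1+\lambda a_b}\Big)^{c_{ib}}\mu_{A_i}(da),$$

where $\varepsilon_i=\varepsilon_i(\lambda)\le1$ is the normalizer. Then $\nu_i\ge\varepsilon_i\mu_{A_i}$, and $\nu_i(\Gamma)\lesssim\varepsilon_i$ for every compact subset $\Gamma$ of the open simplex. Also, $1/\varepsilon_i$ increases to $E\prod_bA_{ib}^{-c_{ib}}$ as $\lambda\to\infty$.

Let $O$ be a ball whose closure lies in the open simplex of $X$. By (7), the event that every $C_j$ lies in $O$ has positive probability. It implies $X\in O$. It is independent of $H$, which determines both $Y$ and the focusing weight. Because the margins have the same law under $P$ and $Q$, we obtain

$$P_\lambda(X\in O,\,Y\in S)\asymp p(S), \tag{10}$$

uniformly in $S$. In particular, $\mu_X(O)>0$.

For $X\in O$, (8) gives $L_{ib}(\lambda X_ia_b)\asymp(1+\lambda a_b)^{-c_{ib}}$. On this event, the law of $(X,A)$ under $P_\lambda$ is therefore comparable to a multiple of $\mu_X\otimes\nu$, where $\nu=\nu_1\otimes\dots\otimes\nu_r$. Taking $S$ to be the whole simplex in (10) shows that the multiple is $\asymp1$. Thus, for every such ball $O$,

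$$p(S)\asymp\int_O\nu\Big\{(a_1,\dots,a_r):\sum_kx_ka_k\in S\Big\}\,\mu_X(dx). \tag{11}$$

*Step 3: the rows do not escape to the boundary.* The left side of (11) does not involve $O$. We exploit this fact with three choices of $O$.

First, take $O$ near $e_k$. With $S^\eta$ denoting the $\eta$-neighborhood of $S$, we get, for every $\eta>0$,

$$p(S)\lesssim\nu_k(S^\eta),\qquad \nu_k(S)\lesssim p(S^\eta). \tag{12}$$

Second, take $O$ near the barycenter, so that $x_k>1/(2r)$ for all $k$. Fix $b$, and let $S_\delta=\{y:y_b>1-\delta\}$. If $\sum_kx_ka_k\in S_\delta$, then every $a_k$ is in $S_{2r\delta}$. By (11) and (12),

$$p(S_\delta)\lesssim\nu_1(S_{2r\delta})\,\nu_2(S_{2r\delta})\lesssim p(S_{3r\delta})^2. \tag{13}$$

Fix $i$. Call a point *heavy* if $p(S)\gtrsim\varepsilon_i^{\gamma}$ for each of its neighborhoods $S$ and each $\gamma>0$. By (12) and the regularity of $A_i$, we have $p(S_\delta)\gtrsim\varepsilon_i$ for every $\delta>0$. Applying (13) $k$ times improves this bound to $p(S_\delta)\gtrsim\varepsilon_i^{2^{-k}}$ for every $\delta>0$. Hence every vertex is heavy.

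Third, suppose that $y$ and $\tilde y$ are heavy and $0<\tau<1$. Take $O$ to be a small ball about a point with $x_1=\tau$. In (11), restrict $a_1$ to be near $y$ and every other $a_k$ to be near $\tilde y$. By (12), each restriction has probability $\gtrsim\varepsilon_i^{\gamma/r}$. Hence $\tau y+(1-\tau)\tilde y$ is heavy.

It follows that the barycenter is heavy. For a small neighborhood $S$ of it and a small $\eta$, the closure of $S^\eta$ lies in the open simplex. Thus

$$\varepsilon_i^{1/2}\lesssim p(S)\lesssim\nu_i(S^\eta)\lesssim\varepsilon_i.$$

So $\varepsilon_i$ is bounded away from zero, and $E\prod_bA_{ib}^{-c_{ib}}<\infty$ for every $i$. Finally, by (10) and (8),

$$E_P\prod_{i,b}L_{ib}(\lambda X_iA_{ib})\lesssim E_P\Big[1_{X\in O}\prod_{i,b}L_{ib}(\lambda X_iA_{ib})\Big]\lesssim\lambda^{-c_{++}}.$$

Fatou's lemma gives (9).

*Step 4: conclusion.* By (8), (9), and dominated convergence, the law of $(X,A)$ under $P_\lambda$ tends to its law under $P$ reweighted by $\prod_{i,b}(X_iA_{ib})^{-c_{ib}}$. This weight is a positive function of $X$ times a positive function of each $A_i$. Thus, in the limit, $X$ and the $A_i$ are independent and the $A_i$ are regular. The same focusing under $Q$ gives $X=\sum_bY_bC_{bl}$ in the limit, with $Y$ and the $C_{bl}$ independent.

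By Lemma 1, the reweighted law of $(X_iA_{ib})$ is Dirichlet, and (7) identifies its exponents as $\alpha_{ibl}$. Removing the weight changes these exponents to $\alpha_{ibl}+c_{ib}=\alpha_{ib+}$. $\square$

## 7 Isomorphic Structures

**Proof of Theorem 1.** We use induction on the number of variables; with one variable, the claim is immediate. Let $w$ have no children in $B_{S2}$, and let $K$ be its parents there. In $B_{S1}$, the set $K$ splits into the parents $K_1$ of $w$ and its children $z_1,\dots,z_m$, listed in an order consistent with $B_{S1}$.

Suppose first that $m\ge1$. Each $z_k$ is adjacent to every other member of $K$. Otherwise, $B_{S2}$ would have a v-structure at $w$ that $B_{S1}$ lacks. Also, every parent of $z_k$ in $B_{S1}$ lies in $K\cup\{w\}$. Otherwise, $B_{S1}$ would have a v-structure at $z_k$ that $B_{S2}$ lacks. By acyclicity, the parents of $z_k$ in $B_{S1}$ are therefore exactly

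$$K_1\cup\{w,z_1,\dots,z_{k-1}\}. \tag{14}$$

For each instance $a$ of $K_1$, the parameter sets of $w,z_1,\dots,z_m$ in $B_{S1}$ thus form a conditional table $\theta^a$. These tables are independent of one another and of all remaining parameter sets.

Focus on $K_1=a$. In $B_{S1}$, none of $w,z_1,\dots,z_m$ is an ancestor of $K_1$, so their marginal table tends in law to $\theta^a$. In $B_{S2}$, the parameter sets of $w$ are unaffected. Along a subsequence, the marginal table of $z_1,\dots,z_m$ tends in law to some $H$ independent of them. The two limits satisfy the hypotheses of Lemma 2. Hence every $\theta^a$ is Dirichlet.

Now reverse the arcs $w\to z_1,\dots,w\to z_m$ of $B_{S1}$, in this order. By (14), each is covered when its turn comes, so the resulting structure $B_{S3}$ is isomorphic to $B_{S1}$. Factor each $\theta^a$ with $w$ last. By (D1), this gives $B_{S3}$ independent regular parameter sets without changing the law of $\theta$. If $m=0$, let $B_{S3}=B_{S1}$.

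In both $B_{S3}$ and $B_{S2}$, the variable $w$ has parents $K$ and no children. When we focus on an instance of $K$, the margin of $w$ tends in law to the corresponding parameter set. Hence $w$ has the same priors in the two structures. Deleting $w$ leaves two isomorphic structures that satisfy the hypotheses of the theorem. By induction, they induce the same law for $\theta_{U\setminus\{w\}}$. By parameter independence, $B_{S3}$ and $B_{S2}$ induce the same law for $\theta$.

Parameter sets are conditional distributions computed from $\theta$, so a variable with unchanged parents has unchanged priors. A variable whose parents differ in $B_{S1}$ and $B_{S2}$ either belongs to the Dirichlet tables $\theta^a$, or has the same parents and parameter sets in $B_{S1}$ and $B_{S3}$ and is covered by the induction. In both cases, its parameter sets in $B_{S1}$ are Dirichlet. The statement for $B_{S2}$ follows by symmetry. $\square$

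## 8 Consequences for the BDe Metric

We now return to HGC's setting, in which every structure has a prior. Call a parameter set *nondegenerate* if it is not almost surely constant.

**Theorem 2** *Suppose that Assumptions 1 through 3 hold, together with one of the following conditions.*

*(a) Every parameter set is regular, and all complete structures agree on singleton databases.*

*(b) Every parameter set is nondegenerate, and all complete structures agree on databases in which at most two cases record a pair of variables and every other case records one variable.*

*Then there are a number $N'>0$ and a positive distribution $p_0$ on the joint space such that, in every structure, $\Theta_{ij}$ is Dirichlet with exponents*

$$N'_{ijk}=N'\,p_0(x_i=k,\Pi_i=j).$$

*That is, the metric is BDe.*

Agreement on complete databases implies agreement on all databases, by summing over the missing values. Thus, (b) contains the density-free characterization of the BDe metric by complete data.

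**Proof.** Assume (a). By Theorem 1, all complete structures induce one law for $\theta$. Lemma 2, applied to an ordering and its reverse, shows that this law is Dirichlet. Write it as $\mathrm{Dir}(N'p_0)$. Then (D1) gives the stated exponents for complete structures. Every parent set occurs in some complete structure, so Assumption 3 gives them for all structures.

We now show that (b) implies (a). Consider first two variables, with representations (P) and (Q) as in Lemma 1, but with $A_i$ and $C_j$ only positive and nondegenerate. By (b) and polynomial approximation, the two structures assign the same expectation to any continuous function of $(X,Y)$ times any quadratic form in $\theta$.

For almost every $s\in\mathbb R^r$, the function $\langle s,\cdot\rangle$ has a unique maximizer $\xi$ on the support of $X$, and a unique maximizer $\gamma_j$ on the support of each $C_j$. Reweight by $e^{\lambda\langle s,X\rangle}$, and let $\lambda\to\infty$. Under (Q), given $Y$, the vector $C_j$ is reweighted by $e^{\lambda Y_j\langle s,C_j\rangle}$. It concentrates at $\gamma_j$, uniformly for $Y_j$ bounded away from zero. Hence the expectation of

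$$(\theta_{ij}-\gamma_{ji}Y_j)^2=Y_j^2(C_{ji}-\gamma_{ji})^2$$

tends to zero. Under (P), we have $X\to\xi$, and the $A_i$ are unaffected. Therefore, almost surely,

$$\xi_iA_{ij}=\gamma_{ji}\sum_k\xi_kA_{kj}\qquad\text{for all } i,j.$$

If $\xi_i,\xi_k>0$ for some $i\ne k$, then the independent variables $A_{ij}$ and $A_{kj}$ are proportional, hence constant, for every $j$. This contradicts nondegeneracy. So $\xi$ is a vertex.

Because this holds for almost every $s$, the support of $X$ lies in the convex hull of the vertices that it contains. As $X$ is positive, the support contains every vertex. Next, let $a$ be a positive point in the support of $A_i$. By (P), the point $(e_i,a)$ is in the support of $(X,Y)$. By (Q), $e_i$ is then a combination, with positive weights $a_j$, of points in the supports of the $C_j$. Each of these points must be $e_i$. Thus $X$ and the $C_j$ are regular. By symmetry, so are $Y$ and the $A_i$.

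Finally, take any complete structure, and suppose that its first $k$ variables have regular parameter sets, where $0\le k\le n-2$. Compare it with the structure that exchanges the next two variables, and focus on an instance of the first $k$. The limits satisfy the two-variable hypotheses just treated. Hence the next two variables have regular parameter sets. Induction on $k$ gives (a). $\square$

Theorem 1 also bears on causal networks, for which HGC do not require score equivalence. Suppose that two isomorphic causal networks satisfy Assumptions 1 and 2 and have regular priors. If any database changes the odds between them, then so does some singleton database.

## 9 Limitations

Regularity cannot be replaced by nondegeneracy in Theorem 1 or in Theorem 2(a). Start with a $2\times2$ table of law $\mathrm{Dir}(1,1,1,1)$, whose conditional probabilities are uniform. Split the second state of $x$ into two states, in the fixed proportions $2/3$ and $1/3$. For $y\to x$, apply this split to each $C_j$. For $x\to y$, apply it to $X$, and let the two new rows have independent success probabilities $Z$ and $\tilde Z$. Give each the law of $\sum_{k\ge1}3\beta_k4^{-k}$, where the $\beta_k$ are independent fair bits. Then $(2Z+\tilde Z)/3$ has independent uniform digits in base $4$, so it is uniform. The margins therefore have the same law in both structures. All parameter sets are positive and nondegenerate. Yet the two new rows are independent in one structure and equal in the other.

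Nor can the number of cases be bounded in advance. In a BDe pair $x\to y$ and $y\to x$, replace the prior of $X$ in the first structure by a different regular law with the same moments up to order $m$. The structures still agree on all databases with at most $m$ cases.

We leave two questions open. One is whether a single case recording a pair of variables suffices in Theorem 2(b). The other is whether, for regular priors, agreement on singleton databases already forces two structures to be isomorphic.
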